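\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bi}{\mathbf i}
\newcommand{\bc}{\mathbf c}
\newcommand{\pf}{\noindent\textbf{Proof} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\LARGE\bf Choosing the clusters of linear minimum mean square filters\\ for Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustered information filters of Costa and de Saporta form a lattice between the Markovian linear estimator and the Kalman filter, and it was left open how to choose the clusters. We answer this question for the steady state error. Our positive results assume a well conditioned plant (quadratically detectable, controllable, observable, with invertible dynamics) and transition probabilities within a constant factor of the stationary law. Then the excess error of every partition over the Kalman filter is equivalent to an explicit $K$-means cost, with constants independent of the dimension and of the numbers of modes and clusters. For a fixed number of clusters, a randomized polynomial time algorithm minimizes the excess up to a factor $1+\varepsilon$ and an inverse polynomial additive term. Exact minimization is NP-hard, and so is arbitrarily accurate approximation with an unbounded number of clusters. If the assumption on the plant or the one on the chain is removed, even constant factor approximation is NP-hard. For unrestricted plants, every positive strictly monotone function on the lattice of partitions is the error profile of some system.
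\end{abstract}

\section{Introduction}
The gains of the Kalman filter (KF) of a Markov jump linear system (MJLS) depend on the whole path of the Markov chain, so that there are too many of them to store. Costa and de Saporta \cite{CS,CS2} proposed to divide the $N$ modes into $K$ clusters, and to let the gain depend on the current mode and on the clusters visited before. The best such filter is the clustered information linear minimum mean square estimator (CLMMSE). It is the usual Markovian filter \cite{CFM} when $K=1$ and the KF when $K=N$. The number of gains is fixed by $K$, but the error is not: in an example of \cite{CS}, two partitions with $K=2$ have errors in the ratio $170$. That paper ends by asking how to find the best partition.

Exhaustive search involves about $K^N/K!$ partitions, each with its own tree of Riccati equations. To our knowledge, neither an approximation guarantee nor a hardness result was available. The closest works concern other objectives. Du, Balzano and Ozay \cite{DBO} reduce an MJLS by applying $K$-means to its parameters, with guarantees relative to a hidden partition into nearly equal modes. Graph clustering is used in \cite{KBZK} to reduce a switching Kalman filter that has to detect the mode. Smith and Seiler \cite{SS} limit the number of gains by truncating the history.

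In this paper we show that the right distance between two modes is the mean square distance between their Riccati maps, evaluated at the stationary covariance of the KF. For the regular systems defined in Section \ref{sec-problem}, the loss of every partition with respect to the KF is within constant factors of its $K$-means cost for this distance (Theorem \ref{th-kmeans}). This gives a constant factor algorithm for all $K$. For fixed $K$ we go further and obtain a polynomial time approximation scheme (Theorem \ref{th-ptas}). Up to a small additive term, both guarantees are relative to the \emph{loss}, which may be far smaller than the total error. Theorem \ref{th-hard} shows why the restrictions are needed, and Theorem \ref{th-univ} shows that for general plants the errors obey essentially no law beyond monotonicity.

The main difficulty is that one partition acts at all times, inside a nonlinear recursion, while every approximation error must be bounded by a multiple of the loss and not of the dimension. We use several known tools: concavity and contraction of Riccati maps \cite{Sin,Bou}, forgetting in hidden Markov models \cite{Bir,AZ}, representation of clusters by small samples \cite{IKI}, particle approximation \cite{DM}, and exhaustive sampling for dense optimization problems \cite{AKK,GGR}.

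Section \ref{sec-problem} formulates the problem. Section \ref{sec-excess} evaluates the loss of a partition, and Section \ref{sec-ptas} constructs the approximation scheme. The negative results are in Section \ref{sec-prop}, and Section \ref{sec-example} contains two examples.

\section{Problem formulation}\label{sec-problem}
Consider the MJLS with state $x_k\in\mathbb R^n$ and the observer
\begin{equation}\label{eq-sys}
\begin{aligned}
x_{k+1}&=A_{\theta(k)}x_k+G_{\theta(k)}w_k, \qquad y_k=L_{\theta(k)}x_k+H_{\theta(k)}w_k,\\
\wh x_{k+1}&=A_{\theta(k)}\wh x_k+M_k(y_k-L_{\theta(k)}\wh x_k),\qquad \wh x_0=E x_0 .
\end{aligned}
\end{equation}
The chain $\theta$ on $\{1,\ldots,N\}$ is irreducible and stationary, with law $\nu$ and transition probabilities $p_{ij}$. The initial state has covariance $\Psi$, the noise $w$ is centered and white with identity covariance, and $x_0,w,\theta$ are independent. As in \cite{CS}, $G_iH_i'=0$ and $H_iH_i'>0$. We rescale the output so that $H_iH_i'=I$, and write $Q_i=G_iG_i'$.

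A partition is described by a map $\sigma:\{1,\ldots,N\}\to\{1,\ldots,K\}$, $K\le N$, with clusters $S_c=\sigma^{-1}(c)$ and labels $\rho(k)=\sigma(\theta(k))$. A gain $M_k$ is feasible if it is a function of $\rho(0),\ldots,\rho(k-1),\theta(k)$. Let
$$
J(\sigma)=\limsup_{k\to\infty}\ \min_{\text{feasible gains}}E\|x_k-\wh x_k\|^2,\qquad \Delta(\sigma)=J(\sigma)-J_{KF},
$$
where $J_{KF}$ is the value for the partition into singletons. The \emph{cluster selection problem} is to minimize $J$, or equivalently the excess error $\Delta$, over partitions with at most $K$ clusters. The minimal excess is denoted by $\Delta_K^\star$. In statements on algorithms, the input consists of rational $A_i,L_i,Q_i,p_{ij}$.

For $X\ge0$, the Kalman gain, closed loop matrix and Riccati map of mode $i$ are
$$
\begin{gathered}
\mathsf M_i(X)=A_iXL_i'(I+L_iXL_i')^{-1},\qquad F_i(X)=A_i-\mathsf M_i(X)L_i=A_i(I+XL_i'L_i)^{-1},\\
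R_i(X)=F_i(X)XA_i'+Q_i .
\end{gathered}
$$
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Frobenius norm. For a random matrix, $|X|_2^2=E|X|^2$ and $\|X\|_\infty=\operatorname{ess\,sup}\|X\|$. Given an integer $\kappa\ge2$, the system is called \emph{$\kappa$-regular} if the following hold.
\begin{itemize}
\item[(H1)] $\|A_i\|,\|A_i^{-1}\|,\|L_i\|\le\kappa$, and there is $\bar P$ with $\Psi\le\bar P\le\kappa I$ and $R_i(\bar P)\le\bar P$ for all $i$.
\item[(H2)] $R_{i_\kappa}\circ\cdots\circ R_{i_1}(0)\ge I/\kappa$ for all $i_1,\ldots,i_\kappa$. Moreover $\sum_{t=0}^{\kappa-1}E(O_t'O_t)\ge I/\kappa$, where $O_t=L_{i_t}A_{i_{t-1}}\cdots A_{i_0}$ and $i_0,i_1,\ldots$ are independent with law $\nu$.
\item[(H3)] $\nu_j/\kappa\le p_{ij}\le\kappa\nu_j$ for all $i,j$.
\end{itemize}
A matrix $\bar P$ exists, for some $\kappa$, whenever there are mode dependent observers with a common quadratic Lyapunov function. Condition (H2) asks for uniform controllability and for observability on average. The $A_i$ may be unstable and the $Q_i$ singular. Condition (H3) holds for independent modes and, for some $\kappa$, for any positive transition matrix.

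Throughout, $C<\infty$ and $\lambda\in(0,1)$ depend \emph{only on $\kappa$}, and may change from line to line.

\section{Excess error of the CLMMSE}\label{sec-excess}
We use three standard identities, each of which can be checked by expansion:
\begin{align}
(A_i-ML_i)X(A_i-ML_i)'+Q_i+MM'&=R_i(X)+W_i(M,X),\label{eq-square}\\
R_i(X)-R_i(Z)&=F_i(X)(X-Z)F_i(Z)',\label{eq-dR}\\
\mathsf M_i(X)-\mathsf M_i(Z)&=F_i(X)(X-Z)L_i'(I+L_iZL_i')^{-1},\label{eq-dM}
\end{align}
where $W_i(M,X)=(M-\mathsf M_i(X))(I+L_iXL_i')(M-\mathsf M_i(X))'$. By \eqref{eq-square}, $R_i$ is monotone and concave. In this section and the next, the system is $\kappa$-regular. The convex set $\cP=\{X:0\le X\le\bar P\}$ is then invariant under every $R_i$. On $\cP$, the maps $R_i,F_i,\mathsf M_i$ are $C$-Lipschitz for both norms, and their values, as well as $F_i(X)^{-1}$, have operator norm at most $C$.

\subsubsection*{Coupled Riccatis as conditional expectations}
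An \emph{information pattern} is a decreasing sequence $\cG_k$ of $\sigma$-fields of events of the chain, such that $\theta(j)$ is $\cG_k$-measurable for all $j\ge k$. Its Riccati recursion, for $\cG_k$-measurable matrices $Z_k$, is
\begin{equation}\label{eq-rec}
Z_{k+1}=E\big(R_{\theta(k)}(Z_k)\mid\cG_{k+1}\big).
\end{equation}
Given the chain, the error covariance of the observer satisfies
\begin{equation}\label{eq-X}
X_{k+1}=B_kX_kB_k'+Q_{\theta(k)}+M_kM_k',\qquad B_k=A_{\theta(k)}-M_kL_{\theta(k)} .
\end{equation}
If $M_k$ is $\cG_k$-measurable and $X_0=Z_0$, then by \eqref{eq-square} the matrices $\Xi_k=E(X_k\mid\cG_k)-Z_k$ satisfy
\begin{equation}\label{eq-Xi}
\Xi_0=0,\qquad \Xi_{k+1}=E\big(B_k\Xi_kB_k'+W_{\theta(k)}(M_k,Z_k)\mid\cG_{k+1}\big).
\end{equation}
Hence the gains $\mathsf M_{\theta(k)}(Z_k)$ are optimal, with error $E\tr Z_k$. If $Z^+$ solves \eqref{eq-rec} for a larger pattern, then monotonicity and Jensen's inequality give
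\begin{equation}\label{eq-jensen}
E(Z_k^+\mid\cG_k)\le Z_k\quad\Longrightarrow\quad E(Z^+_{k+1}\mid\cG_{k+1})\le Z_{k+1}.
\end{equation}

Let $\cH_k$ be generated by the labels $\rho(j)$, $j<k$, and the modes $\theta(j)$, $j\ge k$. By the Markov property, the solution of \eqref{eq-rec} for this pattern, started at $\Psi$, depends only on the past labels and on $\theta(k)$. Its gains are therefore feasible, and we recover the CLMMSE of \cite[Theorem 3.2]{CS}. The future modes are included only to make the $\sigma$-fields nested.

\begin{lem}\label{lem-forget}
Let $T$ be the composition of $t$ consecutive steps of \eqref{eq-rec}. For random $X,Z\in\cP$,
$$\|T(X)-T(Z)\|_\infty\le C\lambda^t\|X-Z\|_\infty .$$
Moreover, if $Z_1\in\cP$ and $Z_{j+1}=R_{i_j}(Z_j)$, then $\|F_{i_t}(Z_t)\cdots F_{i_1}(Z_1)\|\le C\lambda^t$. The map $R_{i_t}\circ\cdots\circ R_{i_1}$ is $C\lambda^t$-Lipschitz on $\cP$ for both norms.
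\end{lem}
\pf Let $T_0$ be a block of $\kappa$ steps. It is monotone and concave. Jensen's inequality lets us move its conditional expectations outside the Riccati maps, so (H2) gives $T_0(0)\ge I/\kappa\ge T_0(Z)/\kappa^2$. If $X\ge(1-a)Z$ with $a\in[0,1]$, it follows that
$$T_0(X)\ge(1-a)T_0(Z)+aT_0(0)\ge\big(1-(1-\kappa^{-2})a\big)T_0(Z).$$
After the first block both arguments are at least $I/\kappa$, so such an inequality holds in both directions with $a\le C\|X-Z\|_\infty$. Iterating proves the first claim.

The same proof, without expectations, applies to $R_{i_t}\circ\cdots\circ R_{i_1}$. By \eqref{eq-dR}, its derivative at $Z_1$ is $U\mapsto\Phi U\Phi'$, where $\Phi$ is the product in the statement. Taking $U=I$ bounds $\Phi$ in the interior of $\cP$, which is nonempty since $\bar P\ge I/\kappa$, and by continuity on all of $\cP$. The Frobenius bound follows from \eqref{eq-dR}. \eop

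From now on the chain is indexed by $\mathbb Z$, and $\cH_k$ contains all past labels. Starting the recursions from $0$ in the remote past, Lemma \ref{lem-forget} provides stationary solutions in $\cP$ of
$$P_{k+1}=R_{\theta(k)}(P_k),\qquad Y_{k+1}=E\big(R_{\theta(k)}(Y_k)\mid\cH_{k+1}\big).$$
We have $J(\sigma)=E\tr Y_0$. Indeed, start the CLMMSE at time $-s$. Resetting its recursion to $0$ at time $-t$ changes the value at time $0$ by at most $C\lambda^t$. For fixed $t$, the remaining $t$ steps converge to those defining $Y_0$ as $s\to\infty$, by martingale convergence. Together with \eqref{eq-jensen}, this gives
\begin{equation}\label{eq-Delta}
\Delta(\sigma)=E\tr(Y_k-P_k),\qquad E(P_k\mid\cH_k)\le Y_k .
\end{equation}

Fix an integer $t_0=t_0(\kappa)$ such that the products of length $t_0$ in Lemma \ref{lem-forget} have norm at most $1/2$. The next lemma bounds a trace by squared Frobenius norms, and is the reason why no constant depends on $n$.

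\begin{lem}\label{lem-trace}
Let $Z_k\in\cP$, $k\ge0$, solve \eqref{eq-rec} for a pattern $\cG_k\supset\cH_k$. Put $\wh Z_k=E(Z_k\mid\cH_k)$ and $D_k=Y_k-\wh Z_k$, and assume $D_0\ge0$. Then $D_k\ge0$ and
$$
E\tr D_{k+t_0}\le\tfrac12E\tr D_k+C\sum_{j=k}^{k+t_0-1}\Big(|Z_j-\wh Z_j|_2^2+\|D_k\|_\infty|\wh Z_j-P_j|_2^2\Big).
$$
\end{lem}
\pf Positivity follows from \eqref{eq-jensen}. Let $M=\mathsf M_{\theta(j)}(\wh Z_j)$ and $\wh F_j=F_{\theta(j)}(\wh Z_j)$, which are $\cH_j$-measurable, and let $\wh W_j=W_{\theta(j)}(M,Z_j)$. Applying \eqref{eq-square} at $Y_j$ and then at $Z_j$,
$$
R_{\theta(j)}(Y_j)\le\wh F_jY_j\wh F_j'+Q_{\theta(j)}+MM'=\wh F_jD_j\wh F_j'+E\big(R_{\theta(j)}(Z_j)+\wh W_j\mid\cH_j\big).
$$
Hence $D_{j+1}\le E(\wh F_jD_j\wh F_j'+\wh W_j\mid\cH_{j+1})$, where $\wh W_j\ge0$ and $\tr\wh W_j\le C|Z_j-\wh Z_j|^2$. Iterating, with $\wh\Phi=\wh F_{k+t_0-1}\cdots\wh F_k$,
$$E\tr D_{k+t_0}\le|\wh\Phi D_k^{1/2}|_2^2+C\sum_j|Z_j-\wh Z_j|_2^2 .$$
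Let $\Phi$ be the same product along $P_j$. Then $\|\Phi\|\le1/2$ and $|\wh\Phi-\Phi|\le C\sum_j|\wh Z_j-P_j|$. We conclude by
$$|\wh\Phi D_k^{1/2}|^2\le2|\Phi D_k^{1/2}|^2+2\|D_k\|\,|\wh\Phi-\Phi|^2\le\tfrac12\tr D_k+2\|D_k\|\,|\wh\Phi-\Phi|^2 .$$
\eop

\subsubsection*{A distance between modes}
Represent mode $i$ by the point $R_i(P_0)$ of the Hilbert space of square integrable random matrices, and set
\begin{equation}\label{eq-V}
d(i,j)^2=E|R_i(P_0)-R_j(P_0)|^2,\qquad
V(\sigma)=\sum_{c:\,S_c\neq\emptyset}\frac1{2\nu(S_c)}\sum_{i,j\in S_c}\nu_i\nu_j\,d(i,j)^2 .
\end{equation}
Thus $V(\sigma)$ is the $K$-means cost of these points with weights $\nu$, that is, the mean squared distance from a point to the centroid of its cluster. The points do not depend on $\sigma$.

\begin{theo}\label{th-kmeans}
For every $\kappa$-regular system and every partition $\sigma$,
$$C^{-1}V(\sigma)\le\Delta(\sigma)\le C\,V(\sigma),\qquad |Y_k-P_k|_2^2\le C\,V(\sigma).$$
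In particular, there is a unique coarsest partition with $\Delta(\sigma)=0$. Its clusters are the classes of the relation $d(i,j)=0$.
\end{theo}
\pf We start with the upper bounds. By averaging, each nonempty cluster contains a mode $a_c$ such that $\sum_i\nu_id(i,a_{\sigma(i)})^2\le2V$. Let $\Pi_k\in\cP$ be the stationary solution of $\Pi_{k+1}=R_{a_{\rho(k)}}(\Pi_k)$. Replacing one map at a time and using Lemma \ref{lem-forget},
$$|P_0-\Pi_0|\le C\sum_{t\ge1}\lambda^t\,\big|R_{\theta(-t)}(P_{-t})-R_{a_{\rho(-t)}}(P_{-t})\big| .$$
The matrix $P_{-t}$ depends only on modes before time $-t$. By (H3), each norm on the right has second moment at most $2\kappa V$. Since $\Pi_0$ is $\cH_0$-measurable,
\begin{equation}\label{eq-condvar}
|P_0-E(P_0\mid\cH_0)|_2^2\le|P_0-\Pi_0|_2^2\le CV .
\end{equation}
Apply Lemma \ref{lem-trace} with $Z=P$ and the full information pattern. By \eqref{eq-Delta}, it gives $\Delta\le\Delta/2+CV$. Since $0\le D_k\le\kappa I$, we also have $|D_k|_2^2\le\kappa\Delta$, and \eqref{eq-condvar} yields the bound on $Y_k-P_k$.

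We turn to the lower bound. Use \eqref{eq-square} with $M=\mathsf M_{\theta(k)}(Y_k)$, at $Y_k$ and at $P_k$. With \eqref{eq-Delta}, this gives $R_{\theta(k)}(Y_k)\ge E(P_{k+1}+W_{\theta(k)}(M,P_k)\mid\cH_k)$, and so
$$|\mathsf M_{\theta(k)}(Y_k)-\mathsf M_{\theta(k)}(P_k)|_2^2\le\Delta .$$
Let $\wt\theta$ be obtained from $\theta$ by redrawing $\theta(-1)$ from its conditional law given $\rho(-1)$ and all the other modes. Let $\wt P$ be its Kalman covariance. The two chains have the same law, and the same $Y_t$ for $t\ge0$. Therefore
\begin{equation}\label{eq-gains}
|\mathsf M_{\theta(t)}(P_t)-\mathsf M_{\theta(t)}(\wt P_t)|_2^2\le4\Delta,\qquad t\ge0 .
\end{equation}
Put $U=P_0-\wt P_0$, and let $\Phi_t,\wt\Phi_t$ be the closed loop products from time $0$ to time $t$ along $P,\wt P$. By \eqref{eq-dR} and \eqref{eq-dM}, the difference in \eqref{eq-gains} equals
$$\Phi_{t+1}\,U\,\wt\Phi_t'L_{\theta(t)}'\,(I+L_{\theta(t)}\wt P_tL_{\theta(t)}')^{-1}.$$
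For $t<\kappa$ the first and last factors have inverses of norm at most $C$, so $|L_{\theta(t)}\wt\Phi_tU|_2^2\le C\Delta$. The identity
$$A_{\theta(t-1)}\cdots A_{\theta(0)}=\wt\Phi_t+\sum_{j=0}^{t-1}A_{\theta(t-1)}\cdots A_{\theta(j+1)}\,\mathsf M_{\theta(j)}(\wt P_j)\,L_{\theta(j)}\wt\Phi_j$$
then gives
\begin{equation}\label{eq-obs}
\sum_{t=0}^{\kappa-1}|L_{\theta(t)}A_{\theta(t-1)}\cdots A_{\theta(0)}U|_2^2\le C\Delta .
\end{equation}
Condition on the modes up to time $-2$, with $\theta(-2)=a$. This fixes $P_{-1}$. For $i,j\in S_c$, the probability that $\theta(-1)=i$, $\wt\theta(-1)=j$ and $\theta(t)=i_t$ for $0\le t<\kappa$ is
$$
\frac{p_{ai}p_{ii_0}\,p_{aj}p_{ji_0}}{\sum_{l\in S_c}p_{al}p_{li_0}}\prod_{t=1}^{\kappa-1}p_{i_{t-1}i_t}\ \ge\ \frac1C\,\frac{\nu_i\nu_j}{\nu(S_c)}\prod_{t=0}^{\kappa-1}\nu_{i_t}.
$$
On this event $U=R_i(P_{-1})-R_j(P_{-1})$. By (H2), the left side of \eqref{eq-obs} is at least $V/C$. \eop

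\begin{cor}\label{cor-const}
Fix $\kappa$. Given a $\kappa$-regular system, any $K$ and $\delta\in(0,1)$, a randomized algorithm finds, with probability at least $3/4$, a partition with at most $K$ clusters and $\Delta(\sigma)\le C\Delta_K^\star+\delta$. Its running time is polynomial in the input size and $1/\delta$.
\end{cor}
\pf Simulate independent copies of $P_0$, each by $O(\log(2n/\delta))$ Riccati steps from $0$. Stack the images of these copies under $R_i$ into a vector. Since $|R_i(X)-R_j(X)|^2\le\kappa^2n$ on $\cP$, Hoeffding's inequality shows that $O(n^2\delta^{-2}\log 2N)$ copies estimate all $d(i,j)^2$ within $\delta/C$, with the required probability. By \eqref{eq-V}, the $K$-means cost of the normalized vectors is then within $\delta/C$ of $V(\sigma)$ for every $\sigma$. At a similar additive cost, the weights can be rounded to polynomially bounded multiplicities. Run a polynomial time constant factor algorithm for Euclidean $K$-means, such as local search \cite{Kan}, and apply Theorem \ref{th-kmeans}. \eop

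\section{Computation of near optimal clusters}\label{sec-ptas}
The number of gains at time $k$ is $NK^k$, so small values of $K$ are the ones of practical interest. For those, the constant in Corollary \ref{cor-const} can be brought arbitrarily close to one.

\begin{theo}\label{th-ptas}
Fix $\kappa$, $K$ and $\varepsilon>0$. Given a $\kappa$-regular system and $\delta\in(0,1)$, a randomized algorithm finds, with probability at least $3/4$, a partition with at most $K$ clusters and
$$\Delta(\sigma)\le(1+\varepsilon)\Delta_K^\star+\delta .$$
Its running time is polynomial in the input size and $1/\delta$. Neither $N$ nor $n$ is assumed bounded.
\end{theo}

We first reduce the problem to a window of bounded length. We then list polynomially many gain tables, one of which suits the optimal partition. Finally, we optimize the partition for each table.

\subsection{Reduction to a bounded window}
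Suppose that at time $0$ the filter is told all past modes and is reset to the KF. Let $\cH_k^\circ$, $k\ge0$, be generated by $\cH_k$ and the modes $\theta(j)$, $j<0$. Let $Y^\circ$ solve \eqref{eq-rec} for this pattern, with $Y_0^\circ=P_0$, and put
$$\Delta_m^\circ(\sigma)=E\tr(Y_m^\circ-P_m).$$
By \eqref{eq-jensen}, $E(P_k\mid\cH_k^\circ)\le Y_k^\circ$ and $E(Y_k^\circ\mid\cH_k)\le Y_k$, so that $0\le\Delta_k^\circ\le\Delta$. It follows that $|Y_k^\circ-E(P_k\mid\cH_k^\circ)|_2^2\le\kappa\Delta$. With \eqref{eq-condvar}, we get
\begin{equation}\label{eq-circ}
|Y_k^\circ-P_k|_2^2\le CV(\sigma).
\end{equation}

\begin{lem}\label{lem-window}
For every $\sigma$ and $m$, we have $\Delta(\sigma)-\Delta_m^\circ(\sigma)\le C\lambda^mV(\sigma)$.
\end{lem}
\pf Let $\alpha_k$ be the law of $\theta(k)$ given the past labels, and $\alpha_k^\circ$ its law when the modes before time $0$ are also given. Both have densities in $[1/\kappa,\kappa]$ with respect to $\nu$, and both obey
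$$\alpha_{k+1}(l)\propto\sum_{j\in S_{\rho(k)}}\alpha_k(j)p_{jl}.$$
By (H3), $p_{il}p_{jl'}/(p_{il'}p_{jl})\le\kappa^4$. By Birkhoff's theorem \cite{Bir}, such an update contracts Hilbert's projective metric by the factor $(\kappa^2-1)/(\kappa^2+1)$. The laws $\mu,\mu^\circ$ of $\theta(k)$ given $\cH_{k+1},\cH^\circ_{k+1}$ are obtained from $\alpha_k,\alpha_k^\circ$ by restricting to $S_{\rho(k)}$, multiplying by $p_{j\theta(k+1)}$ and normalizing. Hence $|\mu(j)-\mu^\circ(j)|\le C\lambda^k\mu(j)$.

Write $Y_k(j)$ for the value of $Y_k$ when $\theta(k)=j$, the past labels being fixed. The defect of $Y$ in the recursion of $Y^\circ$ is
$$
e_k=Y_{k+1}-E\big(R_{\theta(k)}(Y_k)\mid\cH_{k+1}^\circ\big)=\sum_j\big(\mu(j)-\mu^\circ(j)\big)\big(R_j(Y_k(j))-Y_{k+1}\big).
$$
Since $|R_{\theta(k)}(Y_k)-Y_{k+1}|\le C|Y_k-P_k|+|Y_{k+1}-P_{k+1}|$, Theorem \ref{th-kmeans} gives
$$\|e_k\|_\infty\le C\lambda^k,\qquad|e_k|_2\le C\lambda^k\sqrt V .$$
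Put $U_k=Y_k-Y_k^\circ$. Propagating $U_0$ and the defects with Lemma \ref{lem-forget}, we obtain $\|U_k\|_\infty\le C\lambda^k$.

Next we bound $U_k$ in terms of $V$. By \eqref{eq-dR},
$$U_{k+1}=E\big(F_{\theta(k)}(Y_k)\,U_k\,F_{\theta(k)}(Y_k^\circ)'\mid\cH_{k+1}^\circ\big)+e_k .$$
Iterate this $t_0$ times. Let $\Phi^Y,\Phi^\circ,\Phi$ be the closed loop products from $k$ to $k+t_0$ along $Y,Y^\circ,P$. Then
$$
\begin{aligned}
|U_{k+t_0}|_2&\le|\Phi U_k\Phi'|_2+C\|U_k\|_\infty\big(|\Phi^Y-\Phi|_2+|\Phi^\circ-\Phi|_2\big)+C\lambda^k\sqrt V\\
&\le\tfrac14|U_k|_2+C\lambda^k\sqrt V,
\end{aligned}
$$
by Theorem \ref{th-kmeans} and \eqref{eq-circ}. These also give $|U_k|_2\le C\sqrt V$ for all $k$, so $|U_k|_2\le C\lambda^k\sqrt V$.

Finally, apply Lemma \ref{lem-trace} with $Z=Y^\circ$. Here $D_k=E(U_k\mid\cH_k)$, so $\|D_k\|_\infty\le C\lambda^k$ and $E\tr D_k=\Delta-\Delta_k^\circ\le CV$. Since $Y_j$ is $\cH_j$-measurable, $|Z_j-\wh Z_j|_2\le|U_j|_2$, and hence $|\wh Z_j-P_j|_2\le C\sqrt V$. We obtain $E\tr D_{k+t_0}\le\frac12E\tr D_k+C\lambda^kV$, which proves the claim. \eop

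\subsection{A short list of gain tables}
Fix $m$. Constants $C'$ depend only on $\kappa,m,K$. Write $\omega=(P_0,\theta(-1))$. A \emph{table} $h$ specifies matrices $\wh Y_k(j)\in\cP$, for $0\le k<m$ and each mode $j$, with $\wh Y_0(j)=P_0$. They are functions of $\omega$ and of labels $c_0,\ldots,c_{k-1}$, which we omit from the notation.

Take arbitrary words $\bi=(i_0,\ldots,i_{m-1})$ of modes and $\bc=(c_0,\ldots,c_{m-1})$ of labels. Run \eqref{eq-X} from $P_0$ with modes $i_k$ and gains $\mathsf M_{i_k}(\wh Y_k(i_k))$. Set $\ell_h(\omega,\bi,\bc)=\tr(X_m-P_m)$, where $P_k$ is computed along $\bi$. Let $f_h(\sigma)$ be the expectation of $\ell_h$ when $i_k=\theta(k)$ and $c_k=\sigma(\theta(k))$. Identity \eqref{eq-Xi}, used along a fixed path and then with the pattern $\cH^\circ$, gives
\begin{align}
0\le\ell_h(\omega,\bi,\bc)&\le C'\sum_{k<m}|\wh Y_k(i_k)-P_k|^2,\label{eq-ell}\\
0\le f_h(\sigma)-\Delta_m^\circ(\sigma)&\le C'\sum_{k<m}|\wh Y_k(\theta(k))-Y_k^\circ|_2^2 .\label{eq-f}
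\end{align}
We denote by $E^\otimes$ the expectation under which $\omega$ keeps its law, while $\theta(0),\ldots,\theta(m-1)$ are independent of $\omega$ and of each other, with law $\nu$. By (H3), $E$ and $E^\otimes$ agree within a factor $\kappa^m$ on nonnegative functions of these variables.

An \emph{$r$-particle table} is specified by a list of $r$ modes for each $k<m$ and $c\le K$. Let $\wh\nu_{k,c}[\cdot]$ denote the average over $j$ in that list, and let $g_{jl}=p_{jl}/\nu_l$. Starting from $\wh u_0(j)=g_{\theta(-1)j}$, define
\begin{equation}\label{eq-particle}
\wh u_{k+1}(l)=\wh\nu_{k,c_k}\big[\wh u_k(j)g_{jl}\big],\qquad
\wh Y_{k+1}(l)=\frac{\wh\nu_{k,c_k}\big[\wh u_k(j)g_{jl}R_j(\wh Y_k(j))\big]}{\wh u_{k+1}(l)} .
\end{equation}
There are at most $N^{mKr}$ such tables, and their definition involves no partition.

\begin{lem}\label{lem-table}
For every $\sigma$ with $K$ nonempty clusters and every $r\ge1$, some $r$-particle table satisfies
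$$\sum_{k<m}|\wh Y_k(\theta(k))-Y_k^\circ|_2^2\le C'V(\sigma)/r .$$
\end{lem}
\pf Let $\nu^c=\nu(\cdot\mid S_c)$. By Bayes' formula, \eqref{eq-particle} with $\nu^c$ in place of $\wh\nu_{k,c}$ produces the matrices $Y_k^\circ(j)$, with some weights $u_k(j)$. Both $u_k$ and $\wh u_k$ lie in $[\kappa^{-m},\kappa^m]$ for $k<m$.

Draw all entries of the lists independently, those of list $(k,c)$ from $\nu^c$, and write $\mathbb E$ for expectation over this draw. Fix $\omega$ and $\bc$, and abbreviate $\wh\nu=\wh\nu_{k,c_k}$. This list is independent of $\wh u_k$ and $\wh Y_k$. From
$$\wh u_{k+1}(l)-u_{k+1}(l)=\wh\nu\big[(\wh u_k(j)-u_k(j))g_{jl}\big]+(\wh\nu-\nu^{c_k})\big[u_k(j)g_{jl}\big],$$
induction gives $\mathbb E(\wh u_k(j)-u_k(j))^2\le C'/r$ for every $j$. With $\Gamma_{jl}=R_j(Y_k^\circ(j))-Y_{k+1}^\circ(l)$, we have
$$
\begin{aligned}
\wh u_{k+1}(l)\big(\wh Y_{k+1}(l)-Y_{k+1}^\circ(l)\big)={}&\wh\nu\big[\wh u_k(j)g_{jl}\big(R_j(\wh Y_k(j))-R_j(Y_k^\circ(j))\big)\big]\\
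&+\wh\nu\big[(\wh u_k(j)-u_k(j))g_{jl}\Gamma_{jl}\big]+\wh\nu\big[u_k(j)g_{jl}\Gamma_{jl}\big].
\end{aligned}
$$
The last term is an average of $r$ independent centered matrices. Using Jensen's inequality for the other two,
$$
\mathbb E|\wh Y_{k+1}(l)-Y_{k+1}^\circ(l)|^2\le C'\nu^{c_k}\Big[\mathbb E|\wh Y_k(j)-Y_k^\circ(j)|^2+\tfrac1r|\Gamma_{jl}|^2\Big].
$$
Integrate over $\omega$, the labels and $l=\theta(k+1)$ with $E^\otimes$. The term $|\Gamma_{jl}|^2$ contributes at most $C'|R_{\theta(k)}(Y_k^\circ)-Y_{k+1}^\circ|_2^2$, which is at most $C'V$ by \eqref{eq-circ}. By induction on $k$, the claimed bound holds on average over the lists, and so for one choice of them. \eop

\subsection{Assigning the modes}
For a given table, we must minimize a sum over words of length $m$. The following lemma does this for costs dominated by a product of weights. The second half of its proof is the sampling argument of \cite{AKK,GGR}, which we include because weights are present.

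\begin{lem}\label{lem-csp}
Fix $m,K$ and $B,\eta>0$. Suppose we are given numbers $\beta(i,c)>0$ and
$$0\le\Lambda(\bi,\bc)\le\prod_{k<m}\beta(i_k,c_k),$$
and put $\Lambda(\sigma)=\sum_\bi\Lambda(\bi,\sigma(\bi))$. In polynomial time one can find $\sigma$ such that $\Lambda(\sigma)\le\Lambda(\sigma^\star)+\eta$ for every $\sigma^\star$ with $\sum_i\beta(i,\sigma^\star(i))\le B$.
\end{lem}
\pf Take such a $\sigma^\star$ and put $\beta_i=\min_c\beta(i,c)$. Call $c$ admissible for $i$ if $\beta(i,c)\le\beta_i/\tau$, where $\tau\in(0,1)$ is a constant. The modes whose label under $\sigma^\star$ is not admissible have $\sum\beta_i\le\tau B$. Give each of them a label attaining $\beta_i$. Afterwards, the words containing one of these modes cost at most $m\tau B^m$ in total, and the other terms are unchanged. We choose $\tau$ with $m\tau B^m\le\eta/2$, and consider only admissible labels from now on.

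Let $\mu_i=\beta_i/\sum_j\beta_j$. Since $\sum_j\beta_j\le B$, we can write
$$\Lambda(\sigma)=(B/\tau)^m\,E\gamma(\bi,\sigma(\bi)),\qquad0\le\gamma\le1,$$
where the entries of $\bi$ are independent with law $\mu$. Let $\xi>0$ be a constant. Keep the labels of the modes with $\mu_i>\xi$, of which there are at most $1/\xi$. Split the other modes into at most $1+1/\xi$ batches of mass at most $2\xi$. We relabel the batches in turn.

As a function of the labels in a batch $I$, the others being fixed, $E\gamma$ is the sum of a constant, a term $\sum_{i\in I}\mu_i\Gamma(i,\sigma(i))$, and a remainder in $[0,m^2\mu(I)^2]$. These account for the words with no entry, one entry and several entries in $I$. Here $\Gamma(i,c)$ is the expectation of a variable in $[0,m]$ computed from one random labelled word: substitute $(i,c)$ at each position in turn, and add the values of $\gamma$ when no other entry is in $I$.

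Let $\wh\Gamma$ be the average over $s$ independent words. Then $E|\wh\Gamma-\Gamma|\le m/\sqrt s$, so some sample satisfies
$$\sum_{i\in I}\mu_i\sum_c|\wh\Gamma(i,c)-\Gamma(i,c)|\le\mu(I)Km/\sqrt s .$$
Give each $i\in I$ an admissible label minimizing $\wh\Gamma(i,\cdot)$. Over all batches, $E\gamma$ increases by at most $2Km/\sqrt s+2m^2\xi$. For suitable constants $s$ and $\xi$, this is at most $(\tau/B)^m\eta/2$.

The resulting partition is determined by the labels of the heavy modes and by the labelled samples. There are at most $K^{1/\xi}(NK)^{ms(1+1/\xi)}$ possibilities. The algorithm tries them all and keeps the best. \eop

\subsection{Proof of Theorem \ref{th-ptas}}
We may assume $\varepsilon\le1/2$. Let $\sigma^\star$ be optimal and write $\Delta^\star=\Delta_K^\star$. Refinement does not increase the error, so we may assume that its $K$ clusters $S_c$ are nonempty. By Theorem \ref{th-kmeans} and Lemma \ref{lem-window}, we can fix $m$ so that
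\begin{equation}\label{eq-m}
(1-\varepsilon)\Delta(\sigma)\le\Delta_m^\circ(\sigma)\le f_h(\sigma)\qquad\text{for all $\sigma$ and $h$.}
\end{equation}
By Lemma \ref{lem-table}, \eqref{eq-f} and \eqref{eq-circ}, we can then fix $r$ so that some $r$-particle table $h^\star$ satisfies, with the labels of $\sigma^\star$,
\begin{equation}\label{eq-r}
f_{h^\star}(\sigma^\star)\le(1+\varepsilon)\Delta^\star,\qquad\sum_{k<m}E^\otimes|\wh Y_k(\theta(k))-P_k|^2\le C'\Delta^\star .
\end{equation}

\emph{Separating the modes.} For any table put $\bar Y_k=\sum_l\nu_l\wh Y_k(l)$, which depends only on $\omega$ and the labels. We have $\bar Y_0=P_0$ and
$$|P_{k+1}-\bar Y_{k+1}|\le C|P_k-\bar Y_k|+|R_{i_k}(\bar Y_k)-\bar Y_{k+1}| .$$
Hence \eqref{eq-ell} gives $\kappa^m\ell_h(\omega,\bi,\bc)\le\sum_kb_k(\omega,i_k,\bc)$, where
$$b_k(\omega,i,\bc)=C'\big(|\wh Y_k(i)-\bar Y_k|^2+|R_i(\bar Y_k)-\bar Y_{k+1}|^2\big)$$
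and the second term is omitted for $k=m-1$. Each $b_k$ involves a single entry of $\bi$. Under $E^\otimes$, the matrix $\bar Y_k-P_k$ is the average of $\wh Y_k(\theta(k))-P_k$ over $\theta(k)$. So \eqref{eq-r} bounds it as well, and for the pair $(h^\star,\sigma^\star)$ we get
\begin{equation}\label{eq-b}
\sum_{k<m}E^\otimes b_k\le C'\Delta^\star .
\end{equation}

\emph{Sampling $\omega$.} Replace the law of $\omega$ by the empirical law of independent simulated copies, as in Corollary \ref{cor-const}, and denote empirical averages by a bar. For particle tables, $\ell_h$ and $b_k$ are bounded by $C'n$ and are $C'n$-Lipschitz in $P_0$ for the operator norm. There are at most $N^{mKr}K^N$ pairs $(h,\sigma)$. By Hoeffding's inequality, $O(Nn^2\delta^{-2})$ copies suffice for the following to hold with probability at least $3/4$: we have $|\bar f_h(\sigma)-f_h(\sigma)|\le\delta$ for all pairs, and the empirical version of the left side of \eqref{eq-b} is at most $C'\Delta^\star+\delta$. Assume this from now on.

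Let $\Lambda_h(\bi,\bc)$ be the empirical average of $p_{\theta(-1)i_0}p_{i_0i_1}\cdots p_{i_{m-2}i_{m-1}}\,\ell_h(\omega,\bi,\bc)$. Then $\bar f_h(\sigma)=\Lambda_h(\sigma)$ and, by (H3),
$$\Lambda_h(\bi,\bc)\le\Big(\prod_k\nu_{i_k}\Big)\sum_k\bar b_k(i_k,\bc).$$

\emph{Choosing the weights.} Given positive numbers $v,q_1,\ldots,q_K$, define
$$
\beta(i,c)=\frac{\nu_i}{q_c}\Big(1+\frac1v\sum_{k<m}\ \sum_{\bc:\,c_k=c}\bar b_k(i,\bc)\prod_{t<m}q_{c_t}\Big).
$$
Since $\prod(1+a_k)\ge\sum a_k$ for nonnegative $a_k$, we have $\Lambda_h(\bi,\bc)/v\le\prod_k\beta(i_k,c_k)$. Suppose now that $h=h^\star$ and
\begin{equation}\label{eq-guess}
\Delta^\star+\delta\le v\le2(\Delta^\star+\delta),\qquad\nu(S_c)\le q_c\le2\nu(S_c).
\end{equation}
Then
$$
\sum_i\beta(i,\sigma^\star(i))\le K+\frac{2^m}v\sum_{k<m}\sum_\bc\Big(\prod_{t\ne k}\nu(S_{c_t})\Big)\sum_{i\in S_{c_k}}\nu_i\,\bar b_k(i,\bc).
$$
The sum on the right is the empirical version of the left side of \eqref{eq-b}. So the whole expression is at most a constant $B=B(\kappa,m,K)$.

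\emph{The algorithm.} Enumerate all $r$-particle tables $h$, all $v=2^j\delta\le2(\kappa n+1)$ with $j\ge0$, and all $q_c$ of the form $2^j\nu_i$ with $0\le j\le\lceil\log_2N\rceil$. For each choice, apply Lemma \ref{lem-csp} to $\Lambda_h/v$ with $\eta=\varepsilon$. Among the pairs $(h,\sigma)$ obtained, keep one that minimizes $\bar f_h(\sigma)$. Some choice has $h=h^\star$ and satisfies \eqref{eq-guess}. By \eqref{eq-m} and \eqref{eq-r},
$$
(1-\varepsilon)\Delta(\sigma)\le\bar f_h(\sigma)+\delta\le\bar f_{h^\star}(\sigma^\star)+2\varepsilon(\Delta^\star+\delta)+\delta\le(1+3\varepsilon)\Delta^\star+3\delta .
$$
Rescaling $\varepsilon$ and $\delta$ gives the stated bound. There are polynomially many choices. All numbers have polynomial length, because the tables have bounded depth and a composition of Riccati maps is a linear fractional map whose coefficients are a product of matrices. \eop

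\section{Properties of the cluster selection problem}\label{sec-prop}
\subsection{Error profiles of general plants}
We now drop regularity. Refining a partition can only decrease $J$, and it turns out that essentially nothing else can be said.

\begin{theo}\label{th-univ}
Let $N\ge2$, and let $f$ be a positive function on the partitions of $\{1,\ldots,N\}$ such that $f(\sigma)<f(\tau)$ whenever $\sigma$ strictly refines $\tau$. There is a system \eqref{eq-sys}, with independent uniformly distributed modes, for which $J(\sigma)=f(\sigma)$ for all $\sigma$.
\end{theo}
\pf We first build a system that detects whether words of modes are confused. Let $\mathcal W$ be a set of words of length $m$, let $u\in\mathcal W$, and let $T\ge1$. The state has coordinates $z^{v,t}$, for $v\in\mathcal W$ and $1\le t\le m$, and one more coordinate $z^\star$. With independent scalar unit noises $\xi,\zeta$ and zero initial state, let
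$$
\begin{gathered}
z^{v,1}_{k+1}=T^{-1}1_{\{\theta(k)=v_1\}}\xi_k,\qquad z^{v,t+1}_{k+1}=1_{\{\theta(k)=v_{t+1}\}}z_k^{v,t},\qquad z^\star_{k+1}=Tz_k^{u,m},\\
y_k=T^2z_k^{u,m}+T^3\sum_{v\ne u}z_k^{v,m}+\zeta_k .
\end{gathered}
$$
Thus $Tz_k^{v,m}$ equals $\xi_{k-m}$ if the last $m$ modes spell $v$, and is zero otherwise.

The solution of \eqref{eq-rec} is block diagonal, with one block for each depth $t$ and one for $z^\star$. Only depth $m$ is measured, and that block feeds only $z^\star$. The coordinates $z^{v,t}$ therefore contribute their variance, which is at most $\#\mathcal W/T^2$ in total. Suppose that $s$ words of length $m$ have the same labels as $u$, and that $b$ of them lie in $\mathcal W\setminus\{u\}$. This label sequence has probability $sN^{-m}$, and given it the $s$ words are equally likely. For $k>m$, the coordinate $z^\star$ thus contributes
$$
\frac s{N^m}\Big(\frac1s-\frac{(T/s)^2}{1+(T^2+bT^4)/s}\Big)=\frac1{N^m}\Big(1-\frac{T^2}{s+T^2+bT^4}\Big).
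$$
Consequently
\begin{equation}\label{eq-gadget}
\Big|J(\sigma)-N^{-m}1_{\{\sigma(u)=\sigma(v)\text{ for some }v\in\mathcal W\setminus\{u\}\}}\Big|\le\frac{1+\#\mathcal W}{T^2}.
\end{equation}

Let $\mathcal C$ be the set of finite error profiles $J(\cdot)$ of systems with independent uniform modes. It is a convex cone, because direct sums add profiles and rescaling the state rescales them. It contains the positive constants, obtained with $A_i=0$.

Take $m=N^2$ and index positions by pairs $(i,j)$. Let $u$ have entry $i$ at position $(i,j)$. For a partition $\tau$, let $v^\tau$ have entry $j$ there if $\tau(i)=\tau(j)$, and entry $i$ otherwise. These words are distinct, and $v^\tau=u$ only for the finest partition. Moreover, $\sigma(u)=\sigma(v^\tau)$ if and only if $\tau$ refines $\sigma$.

Let $\mathcal U$ be a set of partitions, closed under coarsening, that does not contain the finest one. Take $\mathcal W=\{u\}\cup\{v^\tau:\tau\in\mathcal U\}$ and let $T\to\infty$ in \eqref{eq-gadget}. This shows that $1_{\mathcal U}$ is in the closure $\overline{\mathcal C}$. By decomposition into level sets, $\overline{\mathcal C}$ contains all nonnegative monotone functions. So $f$ is an interior point of $\overline{\mathcal C}$. In finite dimension a convex set and its closure have the same interior, and hence $f\in\mathcal C$. \eop

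Partitions with exactly $K$ clusters are pairwise incomparable, so their errors can be arbitrary positive numbers. No bound on the state dimension is imposed here.

\subsection{Limits of the approximation scheme}
We use the following known results. Euclidean $2$-means is NP-hard for points with integer coordinates \cite{ADHP}. With $K$ in the input, $K$-means for points of $\{0,1\}^n$ is NP-hard to approximate within some constant larger than one \cite{ACKS}. For every fixed $K'\ge2$, it is NP-hard to distinguish $2$-colourable $3$-uniform hypergraphs from those that are not $K'$-colourable \cite{DRS}.

\begin{theo}\label{th-hard}
The following problems are NP-hard.
\begin{itemize}
\item[(a)] For $2$-regular systems with independent uniform modes: finding an optimal partition with $K=2$; and, with $K$ in the input, finding $\sigma$ with $\Delta(\sigma)\le(1+\varepsilon_0)\Delta_K^\star+\delta$, for some constant $\varepsilon_0>0$ and inverse polynomial $\delta$.
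\item[(b)] For scalar systems satisfying (H1) and (H2) with $\kappa=2$, and an arbitrary irreducible chain: distinguishing $\Delta_3^\star=0$ from $\Delta_3^\star\ge cN^{-7}$, where $c>0$ is an absolute constant.
\item[(c)] For arbitrary plants with independent uniform modes, and any fixed $K'\ge2$: distinguishing the case where $J(\sigma)\le2^{-N}$ for some partition with two clusters from the case where $\Delta^\star_{K'}\ge1/(2N^2)$.
\end{itemize}
\end{theo}
\pf (a) Let $z_1,\ldots,z_N\in\mathbb Z^n$ have entries bounded by $b$ in absolute value. Take $A_i=I/2$, $L_i=I$, $\Psi=0$ and $Q_i=I+t\operatorname{diag}(z_i)$, with $0<tb\le1/4$. This system is $2$-regular, with $\bar P=2I$. Put $\varphi(y)=y/(4+4y)$ and
$$\Upsilon(s_1,s_2,\ldots)=1+s_1+\varphi\big(1+s_2+\varphi(1+s_3+\cdots)\big).$$
A diagonal entry of $P_0$ is $\Upsilon(s)$, where $s_j$ is the corresponding coordinate of $tz_{\theta(-j)}$. For $Y_0$, each $s_j$ is replaced by $E(s_j\mid\rho(-j))$. In both cases the arguments are independent, and they have the same mean.

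On the right half plane, $|\varphi|$ and the modulus of its derivative are at most $1/4$. So $\Upsilon$ is holomorphic and bounded for $\sup|s_j|<1/2$, and its dependence on $s_j$ is $O(4^{-j})$. By Cauchy's estimates, its second order expansion at $0$ has summable coefficients and remainder $O(t^3b^3)$. In $E\tr(Y_0-P_0)$, the linear terms and the mixed quadratic terms cancel. Therefore
$$\Delta(\sigma)=c_0t^2V_z(\sigma)+O(nt^3b^3),\qquad c_0=-\tfrac12\sum_j\partial_j^2\Upsilon(0),$$
where $V_z$ is the $K$-means cost of the $z_i$ with weights $1/N$. We have $c_0>0$ because $\varphi$ is increasing and strictly concave.

For $K=2$, distinct values of $V_z$ differ by at least $N^{-5}$. For any $K$, a nonzero value is at least $1/(2N)$. Taking $1/t$ to be a sufficiently large polynomial in $N,n,b$ transfers the results of \cite{ADHP,ACKS}. In the second case $b=1$, so $\delta$ can be taken inverse polynomial.

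(b) We reduce from graph $3$-colouring, in the spirit of zero error coding with side information \cite{Wit}. Take a graph without isolated vertices, with edges $e_1,\ldots,e_q$. The modes are the vertices, the edges, and auxiliary modes $f_1,\ldots,f_q$. The possible transitions are from $f_q$ to any vertex, from a vertex to any incident edge, from $e_j$ to $f_j$, and from $f_j$ to $f_{j+1}$ for $j<q$. Each mode chooses its successor uniformly. Number the modes from $1$ to $N$ and set $A_i=1/2$, $L_i=1$, $Q_i=1+i/(2N)$ and $\Psi=0$.

If the graph has a proper $3$-colouring, extend it by giving label $1$ to every $e_j$ and label $2$ to every $f_j$. The predecessors of each mode then have distinct labels. So $\theta(k)$ and the past labels determine the path, and $\Delta=0$.

Otherwise, every $\sigma$ with at most three clusters merges the endpoints $u,v$ of some edge $e$. The derivation of \eqref{eq-gains} did not use (H3), so we may apply it. Return times to $f_q$ are at most $N$, so $\nu_{f_q}\ge1/N$. The event
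$$\big(\theta(-2),\theta(-1),\wt\theta(-1),\theta(0)\big)=(f_q,u,v,e)$$
thus has probability at least $N^{-5}$. On it, $|P_0-\wt P_0|=|Q_u-Q_v|\ge1/(2N)$. The gain $y/(2+2y)$ has derivative at least $1/18$ on $[0,2]$, so $4\Delta\ge N^{-5}(36N)^{-2}$.

(c) Take a $3$-uniform hypergraph on $N$ vertices. For each hyperedge $\{i,j,l\}$, use the system of \eqref{eq-gadget} with $m=2$, $u=(i,j)$, $\mathcal W=\{(i,j),(j,l)\}$ and $T=2^NN^3$. The two words have the same labels exactly when the hyperedge is monochromatic. For the direct sum of these systems, $J(\sigma)$ is $N^{-2}$ times the number of monochromatic hyperedges, up to an error of at most $3\cdot4^{-N}N^{-3}$. This applies also to the partition into singletons, and the claim follows from \cite{DRS}. \eop

Thus, unless $\mathrm{NP}\subset\mathrm{BPP}$, Theorem \ref{th-ptas} cannot be made exact or extended to unbounded $K$. Even Corollary \ref{cor-const} fails if we remove the assumption (H3) on the chain, or the assumptions (H1)--(H2) on the plant.

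\section{Illustrative examples}\label{sec-example}
We first check that the initial example of \cite[Section 5]{CS} is regular. Its transition matrix is positive, $L_i=[1\ \ 0]$ and $Q_i=\operatorname{diag}(1/4,0)$. The first column of $A_i$ is $(0,0.81)'$, and the second is $v_i=(a_i,b_i)'$, equal to
$$(-0.405,\,0.81)',\quad(-0.2673,\,1.134)',\quad(-0.81,\,0.972)',\quad(-0.1863,\,0.891)' .$$
Since $a_i\ne0$, the $A_i$ are invertible and the state is observable in two steps. Also $R_j(R_i(0))=\operatorname{diag}(1/4,\,0.81^2/5)$ is positive definite. Choose gains $M^{(i)}$ with $A_i-M^{(i)}L_i=v_i[1\ \ 1]$, and let
$$\Sigma=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.$$
The closed loop maps $\Sigma$ to $v_iv_i'$. Since $v_i'\Sigma^{-1}v_i=a_i^2+(a_i+b_i)^2<0.83$, we have $v_iv_i'\le0.83\,\Sigma$. By \eqref{eq-square}, $R_i(t\Sigma)\le t\Sigma$ for large $t$. So the system is $\kappa$-regular for some $\kappa$.

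The second example shows that $d$ cannot be replaced by the distance between parameters. Take independent uniform modes with $L_i=I$, $Q_i=q_iI$, $1\le q_i\le3/2$, and $A_i=U_i/2$ for arbitrary orthogonal matrices $U_i$. Then $P_0$ is a multiple of the identity, and
$$d(i,j)=\sqrt n\,|q_i-q_j| .$$
The matrices $U_i$ play no role. In particular, let $n=1$ and take the four modes with $A_i=\pm1/2$ and $q_i\in\{1,1+\xi\}$, where $\xi>0$ is small. Applied to the parameters, $2$-means groups the modes by the sign of $A_i$. This has the same positive excess error as a single cluster. Applied with the distance $d$, it groups them by $q_i$ and recovers the KF exactly.

\section{Concluding remarks}
For regular systems, choosing the clusters of the CLMMSE is a $K$-means problem up to constant factors, and the points to be clustered are obtained by simulating the Kalman covariance. With a fixed number of clusters, the minimal steady state loss can be approached arbitrarily closely in polynomial time. Outside this class the problem changes in nature. A sparse chain may require separating modes that share a successor, which is a colouring problem, and an unrestricted plant can produce any positive strictly monotone error profile.

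We have not optimized the dependence on $\kappa$, and the exponent of the running time in Theorem \ref{th-ptas} is large, so Corollary \ref{cor-const} is the more practical procedure. It remains to find whether that exponent can be made independent of $\varepsilon$, and what guarantees hold for the excess error at a short fixed horizon.

\end{document}
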